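# What Does the Exclusion Restriction Exclude under Unknown Interference?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study encouragement experiments in which take-up and outcomes are both subject to interference of unknown form. The exclusion restriction then says only that outcomes depend on the instruments through the entire treatment vector. We determine exactly what this implies for the joint distribution of a unit's two responses to its own instrument. Up to closure, a distribution without defiers can occur if and only if its observable part satisfies $I(Z;Y\mid D)\le H(D\mid Z)$. The restriction is therefore refutable, but when it is not refuted, it leaves the identified set for the local average direct effect unchanged. When spillovers in take-up have size $\varepsilon$, the worst-case bias of the Wald estimand is of order $\sqrt{\varepsilon\log(1/\varepsilon)}$, and we find the leading constant. We also give a finite-sample test of exclusion that is valid under arbitrary interference.

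*Keywords:* entropy, exclusion restriction, instrumental variables, network interference, partial identification.

## 1 Introduction

Without interference, the exclusion restriction ensures that an instrumental variable (IV) cannot move the outcome of a unit whose treatment it does not move. This is why the Wald estimand is an effect for compliers (Imbens and Angrist, 1994). With interference, a never taker's IV may change a neighbor's treatment, which may in turn change the never taker's outcome.

Hoshino and Yanagi (2024) analyze noncompliance when both kinds of spillover are of unknown form. They state exclusion in terms of the whole treatment vector. They identify the *local average direct effect* (LADE) under a further condition, *restricted interference*, and note that the Wald estimand generally loses its interpretation without it. This raises a question: what does exclusion itself still deliver? It is not vacuous, since whatever the outcomes reveal about the IVs must pass through the treatments. One might expect this bottleneck to give bounds on the LADE that tighten as the bottleneck narrows.

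We show that it does not. Exclusion imposes one entropy inequality on the observed distribution. Whenever that inequality holds, *every* joint distribution of responses consistent with the data and with monotonicity can be approximated by a model satisfying exclusion. The identified set for the LADE is thus either empty or equal to the trimming bounds obtained without exclusion. The conclusion persists under interference of bounded range, and hence under approximate neighborhood interference (ANI; Leung, 2022).

Our characterization allows each unit its own response distribution, which yields a sharp sensitivity analysis. Suppose that redrawing everyone else's IV changes a unit's treatment with average probability at most $\varepsilon$. The identified set then shrinks to the Wald estimand at the rate $\sqrt{\varepsilon\log(1/\varepsilon)}$, with an explicit constant determined by the data.

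**Related literature.** Sobel (2006), Kang and Imbens (2016), Imai et al. (2021) and Vazquez-Bare (2023) study noncompliance with spillovers. Restricted interference is due to Imai et al. Without interference, testable implications of IV models are given by Pearl (1995), Balke and Pearl (1997) and Kitagawa (2015). Trimming bounds come from Horowitz and Manski (1995) and Lee (2009), and Flores and Flores-Lagunes (2013) apply them to instruments that violate exclusion. Related impossibility results concern continuous treatments (Gunsilius, 2021) and specification tests for exposure mappings (Gao et al., 2026).

The entropy inequality is not new. Chaves et al. (2014) derive it as a necessary, but insufficient, condition for the one-unit IV model. The closest work is Cuff and Zhao (2011, Theorem 4.1), on coordination through actions. In our language, they show that the inequality characterizes the attainable *observed* frequencies when monotonicity is not imposed. Their codes do not control how the outputs at neighboring inputs are related. Monotonicity, compliance types and the LADE are all properties of that relation. Our main theorem shows that its distribution can be prescribed at no extra information cost, with monotonicity holding at every assignment.

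The proof borrows the matching lemma of Li and Anantharam (2021), the idea of coding with side information (Wyner and Ziv, 1976; Minero et al., 2015), and the leave-one-out sums familiar from hat-guessing games.

**Paper organization.** Section 2 sets up the model. Section 3 contains the identification results, Section 4 treats inference, and Section 5 gives a numerical illustration. Proofs and lemmas are in Appendices A and B.

## 2 Model

There are $n$ units, with binary IVs $\mathbf Z=(Z_i)$, binary treatments, and outcomes in a finite set $\mathcal Y\subset\mathbb R$ with $|\mathcal Y|\ge2$. A *structure* specifies a treatment $D_i(\mathbf z)$ and an outcome $y_i(\mathbf z)$ for every unit $i$ and every $\mathbf z\in\{0,1\}^n$. These functions are nonrandom. We observe $Z_i$, $D_i=D_i(\mathbf Z)$ and $Y_i=y_i(\mathbf Z)$.

**Assumption 2.1 (Independence).** The $Z_i$ are IID Bernoulli$(p)$, with $p\in(0,1)$ fixed.

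**Assumption 2.2 (Exclusion).** There are functions $Y_i(\cdot)$ such that $y_i(\mathbf z)=Y_i(\mathbf D(\mathbf z))$ for all $i$ and $\mathbf z$.

**Assumption 2.3 (Monotonicity).** $D_i(1,\mathbf z_{-i})\ge D_i(0,\mathbf z_{-i})$ for all $i$ and $\mathbf z_{-i}$.

We maintain Assumption 2.1 throughout, and call a structure *admissible* if it satisfies the other two. We do not impose restricted interference, which requires $y_i(1,\mathbf z_{-i})=y_i(0,\mathbf z_{-i})$ whenever $D_i(1,\mathbf z_{-i})=D_i(0,\mathbf z_{-i})$.

Write $V_i(\mathbf z)=(D_i(\mathbf z),y_i(\mathbf z))\in\mathcal V:=\{0,1\}\times\mathcal Y$. Place the units on a ring. A structure has *range* $R$ if each $V_i$ depends only on IVs within distance $R$ of $i$. A sequence of structures with bounded range satisfies the ANI and weak dependence conditions in Assumptions 4.5 and 4.6 of Hoshino and Yanagi (2024).

We measure spillovers in take-up by
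$$\theta:=\frac1n\sum_{i}\Pr[D_i(\mathbf Z)\ne D_i(Z_i,\mathbf Z'_{-i})],$$
where $\mathbf Z'$ is an independent copy of $\mathbf Z$. This is the take-up part of their ANI coefficient at distance zero, averaged over units.

**Example 2.1.** In a pair, let $D_1=Z_2$, $D_2=Z_1$, $Y_1(\mathbf d)=d_2$ and $Y_2(\mathbf d)=d_1$. The structure is admissible and has no compliers, yet $Y_i=Z_i$. It violates Pearl's instrumental inequality whenever $p\ne1/2$.

**Example 2.2.** Let $p=1/2$. A leader takes the treatment if a majority of her $k$ followers are invited, where $k$ is odd. The followers are never takers, and their outcomes equal the leader's treatment. Then $\theta=1/(2k+2)$. A follower's IV raises her own outcome whenever she is pivotal, which has probability of order $k^{-1/2}$, or $\sqrt\theta$.

## 3 Identification

### 3.1 Response distributions and the parameter of interest

The *response pair* of unit $i$ is $U_i:=(V_i(0,\mathbf Z_{-i}),V_i(1,\mathbf Z_{-i}))$. It is independent of $Z_i$. Let $\Pi_i$ be its law, and call $\bar\Pi:=n^{-1}\sum_i\Pi_i$ the *pooled law*.

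Let $\mathcal Q$ be the set of laws of $((D^0,Y^0),(D^1,Y^1))\in\mathcal V^2$ with $D^0\le D^1$. The *type* $T=(D^0,D^1)$ is a complier if it equals $(0,1)$, and a *$d$-taker* if it equals $(d,d)$. Each $Q\in\mathcal Q$ induces an observed law $P_Q$ of $(Z,D,Y)=(Z,D^Z,Y^Z)$, where $Z$ is an independent Bernoulli$(p)$ variable. Define
$$\tau(Q):=\mathbb E_Q[Y^1-Y^0\mid D^1>D^0].$$
Then $\tau(\bar\Pi)$ is the LADE of Hoshino and Yanagi (2024, Remark 3.1) for the whole population and a constant exposure mapping.

Below, $P$ denotes a law of $(Z,D,Y)$ with $Z\sim$ Bernoulli$(p)$. Put
$$\pi_d:=P[D=d\mid Z=1-d],\qquad c:=1-\pi_0-\pi_1,\qquad W:=\frac{\mathbb E[Y\mid Z=1]-\mathbb E[Y\mid Z=0]}{c}.$$
These are the share of $d$-takers, the share of compliers, and the Wald estimand.

Let $H$ and $I$ denote entropy and mutual information, in nats. The *information slack* is
$$\Gamma(P):=H(D\mid Z)-I(Z;Y\mid D)=H(D)-I(Z;D,Y).$$
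Write $\Gamma(Q):=\Gamma(P_Q)$ and $\vartheta(Q):=2\,\mathbb E_{P_Q}[\mathrm{Var}(D\mid Z)]$, so that $\theta=n^{-1}\sum_i\vartheta(\Pi_i)$. Both functions are continuous and concave on $\mathcal Q$. For $\Gamma$, concavity holds because entropy is concave and mutual information is convex in the channel. Also, $|\Gamma|\le\log2<1$.

### 3.2 The content of the exclusion restriction

The necessary condition is the converse bound of Cuff and Zhao (2011).

**Proposition 3.1.** Every admissible structure satisfies $\Gamma(\bar\Pi)\ge n^{-1}\sum_i\Gamma(\Pi_i)\ge0$.

Our main result shows that essentially nothing else is required. A *random structure* is always drawn independently of $\mathbf Z$.

**Theorem 3.1.** For each $\delta\in(0,1)$ there are $\kappa>0$ and $L_0$, depending only on $(\delta,p)$, with the following property. Let $L\ge L_0$, and let $Q_1,\dots,Q_L\in\mathcal Q$ satisfy $\sum_i\Gamma(Q_i)\ge\delta L$. Then there is a random admissible structure on $L$ units such that
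$$\Big\|\mathrm{Law}\big((Z_i,U_i)_{i\le L}\big)-\bigotimes_{i\le L}\big(\mathrm{Bernoulli}(p)\otimes Q_i\big)\Big\|_{\mathrm{TV}}\le e^{-\kappa L}.$$
Moreover, at every $\mathbf z_{-i}$, the type of unit $i$ is one that has positive probability under $Q_i$.

The construction places most units in an array. Each unit receives a path of responses indexed by the number of invitations in its column. Its own IV moves it one step along this path. The paths of a row are selected using only IVs from outside that row, so the law of that step can be chosen freely. We choose the path laws so that the unobserved part of a path carries no further information about the IV (Lemma B.2). The counterfactual response then costs nothing to encode.

Call $Q$ *regular* if $(Y^0,Y^1)$ has full support given each type of positive probability. Call $P$ *regular* if $Y$ has full support given each $(Z,D)$ value of positive probability.

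**Theorem 3.2.** (i) The closure of the set of pooled laws of admissible structures is $\{Q\in\mathcal Q:\Gamma(Q)\ge0\}$.

(ii) Every regular $Q\in\mathcal Q$ with $\Gamma(Q)>0$ is the limit of pooled laws along a sequence of admissible structures with $n\to\infty$ and bounded range.

**Remark 3.1 (Testable implications).** The closure of the attainable pooled observed laws is therefore described by $c\ge0$ and $\Gamma(P)\ge0$. The second inequality is automatic if $H(Y)\le H(D\mid Z)$. It is also automatic if $H(Z)\le H(D)$, that is, if the take-up rate is at least as close to one half as $p$ is.

### 3.3 Local average direct effect

Let $\Theta(P,\varepsilon)$ be the set of limits of $\tau(\bar\Pi_n)$ along sequences of admissible structures with $n\to\infty$, $P_{\bar\Pi_n}\to P$ and $\limsup\theta_n\le\varepsilon$. Let $\Theta^{\mathrm b}(P,\varepsilon)$ be the subset obtained from sequences with bounded range. We omit $\varepsilon$ when $\theta_n$ is unrestricted.

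Let $F_d^{-1}$ be the quantile function of $Y$ given $Z=D=d$, and put $\alpha_d:=c/(c+\pi_d)$. Define
$$\underline m_d:=\frac1{\alpha_d}\int_0^{\alpha_d}F_d^{-1}(u)\,du,\qquad \overline m_d:=\frac1{\alpha_d}\int_{1-\alpha_d}^1F_d^{-1}(u)\,du.$$
The trimming bounds, which do not use exclusion, are $\underline\tau:=\underline m_1-\overline m_0$ and $\overline\tau:=\overline m_1-\underline m_0$.

**Theorem 3.3.** If $c>0$, then
$$\Theta(P)=\begin{cases}[\underline\tau,\overline\tau]&\text{if }\Gamma(P)\ge0,\\ \varnothing&\text{if }\Gamma(P)<0.\end{cases}$$
If in addition $P$ is regular and $\Gamma(P)>0$, then $\Theta^{\mathrm b}(P)\supseteq(\underline\tau,\overline\tau)$.

### 3.4 Small spillovers in take-up

When $\theta=0$, exclusion implies restricted interference, and the LADE equals $W$. We now ask how quickly this conclusion deteriorates for data that pass the usual test of IV validity.

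**Assumption 3.1 (Strict Balke–Pearl inequalities).** $P$ is regular, $c<1$, and for all $(d,y)$,
$$P[Y=y,D=d\mid Z=d]>P[Y=y,D=d\mid Z=1-d].$$

Define
$$\omega^2:=\sum_{d:\pi_d>0}\pi_d\,\mathrm{Var}(Y\mid Z=1-d,D=d).$$
Assumption 3.1 implies $c>0$ and $\omega>0$.

**Theorem 3.4.** Under Assumption 3.1, as $\varepsilon\downarrow0$, both $\sup\Theta(P,\varepsilon)-W$ and $W-\inf\Theta(P,\varepsilon)$ equal
$$(1+o(1))\,\frac{\omega}{c}\sqrt{\frac{\varepsilon\log(1/\varepsilon)}{p(1-p)}}.$$
The same holds for $\Theta^{\mathrm b}(P,\varepsilon)$.

Rare changes in take-up can carry about $(\varepsilon/2)\log(1/\varepsilon)$ nats per unit. Giving noncompliers an own-IV effect of size $\Delta$ costs only order $\Delta^2$ nats. Equating the two gives the rate.

**Remark 3.2 (Interpretation).** The extremal structures are codes, and we do not propose them as descriptions of behavior. They show that narrower bounds need further assumptions. Example 2.2 shows that a square-root effect already arises from ordinary threshold behavior. Our results concern direct effects, and we do not characterize the identified sets for indirect effects.

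## 4 Statistical Inference

Let $\widehat\Gamma$ be $H(D)-I(Z;D,Y)$ evaluated at the empirical distribution of the $n$ observations.

**Theorem 4.1.** Under Assumptions 2.1 and 2.2 alone, for every $n$ and $\alpha\in(0,1)$,
$$\Pr\Big[n\widehat\Gamma\le-(2|\mathcal Y|+1)\log(n+1)-\log(1/\alpha)\Big]\le\alpha.$$

The resulting test needs no network, exposure mapping or bandwidth. By continuity, its power tends to one whenever the empirical distribution converges in probability to a law with $\Gamma<0$.

Section 3 used only the pooled observed law. The next result applies to procedures that use the data in any way. It allows the range to grow logarithmically.

**Theorem 4.2.** Suppose that $c\ge0$ and $\Gamma(P)>0$. There is a constant $C$ such that the following hold for the class $\mathcal S_n$ of admissible structures with range at most $C\log n$.

(i) A test with level $\alpha$ over $\mathcal S_n$ rejects with probability at most $\alpha+o(1)$ when the observations are IID from $P$.

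(ii) Let $c>0$ and $\gamma>0$. Suppose an interval covers the LADE with probability at least $1-\alpha$ in every structure in $\mathcal S_n$ for which the LADE is defined. When the observations are IID from $P$, it contains $[\underline\tau+\gamma,\overline\tau-\gamma]$ with probability at least $1-2\alpha-o(1)$.

## 5 Numerical Illustration

Hoshino and Yanagi (2024, Appendix H) report the following counts for the anti-conflict experiment of Paluck et al. (2016).

| | Students | Attended ($D=1$) | Wore a wristband ($Y=1$) |
|---|---|---|---|
| $Z=1$ | 1,492 | 626 | 200 |
| $Z=0$ | 1,491 | 0 | 99 |

We treat the design as Bernoulli and these frequencies as population values. Then $H(D\mid Z)\approx0.340$ exceeds $H(Y)\approx0.326$, so $\Gamma>0$ for every joint table with these margins.

There are no always takers, so $\underline m_1=\overline m_1$. Also, $\underline m_0=0$ and $\overline m_0=(99/1491)/(626/1492)\approx0.158$. By Theorem 3.3, the identified set has width $0.158$, compared with a Wald estimand of $0.161$. Exclusion removes none of this width, while restricted interference reduces the set to a point.

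## Appendix A: Proofs

Write $\underline p:=\min\{p,1-p\}$.

### A.1 Proof of Proposition 3.1

Let $\mathbf V=(V_i(\mathbf Z))_i$. Independence of the IVs gives the first inequality below, and exclusion gives the equality:
$$\sum_iI(Z_i;D_i,Y_i)\le I(\mathbf Z;\mathbf V)\le H(\mathbf V)=H(\mathbf D)\le\sum_iH(D_i).$$
Thus $\sum_i\Gamma(\Pi_i)\ge0$. Concavity of $\Gamma$ gives the rest. ∎

### A.2 Proof of Theorem 3.1

For $Q\in\mathcal Q$, let
$$\beta(Q):=1-Q[T=(1,1)]\,P_Q[D=0]-Q[T=(0,0)]\,P_Q[D=1].$$
This is the probability that a treatment drawn from $P_Q$ equals at least one coordinate of an independent type drawn from $Q$. If $H(D\mid Z)>0$, then $D$ is nondegenerate and noncompliers have positive probability, so $\beta(Q)<1$.

Both $\beta(Q)$ and $H(D\mid Z)$ are continuous functions of the type shares. By compactness, there is $\bar\beta\in(0,1)$, depending only on $(\delta,p)$, such that $\beta(Q)\le\bar\beta$ whenever $H(D\mid Z)\ge\delta/2$. Fix a positive integer $r$ with
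$$(r+1)^{1/r}\le\bar\beta^{-\delta/8}.\tag{A.1}$$

**Step 1: Layout.** Since $\Gamma<1$, at least $\delta L/2$ units have $\Gamma(Q_i)\ge\delta/2$. Choose $m=\lfloor\delta L/4\rfloor$ of them as *messengers*. Each has $\beta(Q_i)\le\bar\beta$, because $\Gamma\le H(D\mid Z)$. Split them into groups $\mathcal M_1,\dots,\mathcal M_r$ of size at most $m/r+1$.

Put the other units in an array with $r$ rows and $k=\lceil(L-m)/r\rceil\le L/r+1$ columns. To do so, add empty cells with $\Gamma=0$ as needed, sort by $\Gamma(Q_i)$, and fill the columns one at a time. By telescoping, any two row sums of $\Gamma(Q_i)$ differ by at most 2. Their total is at least $\delta L-m$. Hence the set $\mathcal R_b$ of units in row $b$ satisfies
$$\sum_{i\in\mathcal R_b}\Gamma(Q_i)-|\mathcal M_b|\ge\frac{\delta L}{2r}-3.\tag{A.2}$$

Let $\sigma(\mathbf z)\in\{0,\dots,r\}^k$ be the vector of column sums of the IVs. For an array unit $i$ in column $j(i)$, put $w_i:=\sigma_{j(i)}(\mathbf z)-z_i$. For $i\in\mathcal R_b$, the number $w_i$ depends on no IV in row $b$.

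**Step 2: An auxiliary structure.** For each messenger $i$ and each $\mathbf s\in\{0,\dots,r\}^k$, independently draw $(C_i^0(\mathbf s),C_i^1(\mathbf s))\sim Q_i$. Set
$$\widetilde V_i(\mathbf z):=C_i^{z_i}(\sigma(\mathbf z)).$$

For each array unit, let $\mu_{i,w}$ and $\nu_{i,s,d}$ be the path laws that Lemma B.2 associates with $Q_i$. For each row $b$, take an independent copy $X_b(\cdot)$ of the selector in Lemma B.1 on the finite set $\{0,1\}^{\mathcal M_b}\times(\mathcal V^{r+1})^{\mathcal R_b}$. Let
$$\boldsymbol\mu_b^{\mathbf z}:=(\text{point mass at }\mathbf z_{\mathcal M_b})\otimes\bigotimes_{i\in\mathcal R_b}\mu_{i,w_i}.$$
The point $X_b(\boldsymbol\mu_b^{\mathbf z})$ contains one path $G_i=(G_{i,0},\dots,G_{i,r})$ for each $i\in\mathcal R_b$. Set
$$\widetilde V_i(\mathbf z):=G_{i,w_i+z_i}.$$

A messenger's own IV does not affect $\sigma$. An array unit's own IV affects neither $w_i$ nor $G_i$. The response pairs $\widetilde U_i$ are therefore $(C_i^0(\sigma),C_i^1(\sigma))$ and $(G_{i,w_i},G_{i,w_i+1})$, respectively. For every fixed $\mathbf z$, they are independent with laws $Q_i$.

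It follows that $(Z_i,\widetilde U_i)_{i\le L}$ has exactly the product law in the theorem. Since there are finitely many assignments, almost surely every pair lies in the support of its $Q_i$ at every $\mathbf z$. This proves monotonicity and the assertion about types.

**Step 3: Imposing exclusion.** Let $D_i(\mathbf z)$ be the treatment coordinate of $\widetilde V_i(\mathbf z)$. We now define outcomes as functions of $\mathbf d$ alone.

Call $\mathbf s$ *compatible* with $\mathbf d$ if, for every messenger $i$, $d_i$ equals the treatment coordinate of $C_i^0(\mathbf s)$ or of $C_i^1(\mathbf s)$. Let $\hat{\mathbf s}$ be the first compatible vector in a fixed order, or zero if there is none. Put
$$\boldsymbol\nu_b^{\mathbf s,\mathbf d}:=\mathrm{Uniform}(\{0,1\}^{\mathcal M_b})\otimes\bigotimes_{i\in\mathcal R_b}\nu_{i,s_{j(i)},d_i}.$$
The points $X_b(\boldsymbol\nu_b^{\hat{\mathbf s},\mathbf d})$ give a bit $\hat z_i$ for every messenger and a path $\hat G_i$ for every array unit. Define $Y_i(\mathbf d)$ as the outcome coordinate of $C_i^{\hat z_i}(\hat{\mathbf s})$ for a messenger, and of $\hat G_{i,\hat s_{j(i)}}$ for an array unit.

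With $y_i(\mathbf z):=Y_i(\mathbf D(\mathbf z))$, the structure is admissible. It satisfies $\mathbf V(\mathbf z)=\widetilde{\mathbf V}(\mathbf z)$ unless one of the following occurs:

- (a) some $\mathbf s\ne\sigma(\mathbf z)$ is compatible with $\mathbf D(\mathbf z)$;
- (b) $X_b(\boldsymbol\nu_b^{\sigma(\mathbf z),\mathbf D(\mathbf z)})\ne X_b(\boldsymbol\mu_b^{\mathbf z})$ for some row $b$.

**Step 4: Probability of (a) at $\mathbf Z$.** Condition on the IVs of the array units, and fix $\mathbf s\ne\sigma(\mathbf Z)$. The messengers' treatments are then independent draws from the treatment marginals of the $P_{Q_i}$. They are also independent of the pairs indexed by $\mathbf s$. So $\mathbf s$ is compatible with probability at most $\bar\beta^m$. By (A.1),
$$\Pr[\text{(a)}]\le(r+1)^k\bar\beta^m\le(r+1)\,\bar\beta^{\delta L/8-1}.$$

**Step 5: Probability of (b) at $\mathbf Z$.** Fix $b$ and condition on $\mathbf Z=\mathbf z$. The law $\boldsymbol\nu_b^{\sigma(\mathbf z),\mathbf D(\mathbf z)}$ involves only the treatments in row $b$. These are determined by $\mathbf z$ and the value $x$ of $X_b(\boldsymbol\mu_b^{\mathbf z})$. We may therefore apply Lemma B.1 separately for each $x$, sum over $x$, and average over $\mathbf z$. By Lemma B.2(ii), row $b$ fails with probability at most
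$$\mathbb E\min\Big\{1,\;2^{|\mathcal M_b|}\prod_{i\in\mathcal R_b}\Lambda_i\Big\}.\tag{A.3}$$
Here $\Lambda_i$ is $P_{Q_i}(d,y\mid z)/P_{Q_i}(y\mid d)$ evaluated at $(z,(d,y))=(Z_i,\widetilde V_i(\mathbf Z))$.

By Step 2, the $\Lambda_i$ are independent, and
$$\mathbb E\log\Lambda_i=H(Y\mid D)-H(D,Y\mid Z)=-\Gamma(Q_i),$$
with entropies computed under $P_{Q_i}$. Also, $\Lambda_i\le1/\underline p$ and $\mathbb E[1/\Lambda_i]\le2$. Hence $\mathbb Ee^{|\log\Lambda_i|}\le A:=2+1/\underline p$.

For $t\in[0,1]$, the inequality $e^{tx}\le1+tx+t^2e^{|x|}$ gives $\mathbb E\Lambda_i^t\le\exp\{-t\Gamma(Q_i)+t^2A\}$. Use $\min\{1,x\}\le x^t$ and (A.2), and take $t=\delta/(4A)$. Then (A.3) is at most
$$\exp\Big\{-\frac{t\delta L}{2r}+3t+t^2A\Big(\frac Lr+1\Big)\Big\}\le\exp\Big\{1-\frac{\delta^2L}{16Ar}\Big\}.$$

**Step 6: Conclusion.** Steps 4 and 5 give $\Pr[\mathbf V(\mathbf Z)\ne\widetilde{\mathbf V}(\mathbf Z)]\le C_0e^{-2\kappa L}$, where $C_0$ and $\kappa>0$ depend only on $(\delta,p)$. Flipping one coordinate of $\mathbf Z$ produces a vector whose law has density at most $1/\underline p$ with respect to that of $\mathbf Z$. Thus
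$$\Pr[U_i\ne\widetilde U_i\text{ for some }i]\le(1+L/\underline p)\,C_0e^{-2\kappa L}\le e^{-\kappa L}$$
for all sufficiently large $L$. ∎

### A.3 Proof of Theorem 3.2

Part (ii) is Lemma B.3 with one component and $\varepsilon=1$.

In (i), one inclusion follows from Proposition 3.1 and continuity. For the other, let $Q^\circ$ make the type, $Y^0$ and $Y^1$ independent and uniform. Then $\Gamma(Q^\circ)>0$. If $\Gamma(Q)\ge0$, then for $t\in(0,1)$ the law $(1-t)Q+tQ^\circ$ is regular, and it has positive slack by concavity. Apply (ii) and let $t\downarrow0$. ∎

### A.4 Proof of Theorem 3.3

Let $\mathcal Q_P:=\{Q\in\mathcal Q:P_Q=P\}$. Membership fixes the type shares and the law of $Y^{1-d}$ among $d$-takers. Its only other requirement is that, for each $d$, the laws of $Y^d$ among compliers and $d$-takers mix to $F_d$ with weights $\alpha_d$ and $1-\alpha_d$.

The complier mean of $Y^d$ is smallest or largest when compliers receive the lower or upper $\alpha_d$-fraction of $F_d$. These choices can be made separately for $d=0$ and $d=1$. Since $\tau$ is affine on the convex set $\mathcal Q_P$, we have $\tau(\mathcal Q_P)=[\underline\tau,\overline\tau]$.

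By compactness of $\mathcal Q$, we have $\Theta(P)\subseteq\tau(\mathcal Q_P)$. The function $\Gamma$ is constant on $\mathcal Q_P$, so Theorem 3.2(i) shows that either all or none of its elements are limits of pooled laws. Taking disjoint copies of a structure ensures $n\to\infty$. This proves the first claim.

If $P$ is regular, then $\mathcal Q_P$ contains a regular law: given the type, draw $Y^0$ and $Y^1$ independently, with $Y^z\sim P(\cdot\mid Z=z,D=D^z)$. Mixing this law, with positive weight, with the two extremal laws gives regular laws attaining every value in $(\underline\tau,\overline\tau)$. Apply Theorem 3.2(ii). ∎

### A.5 Proof of Theorem 3.4

Put $\rho:=p(1-p)$ and $\ell:=\varepsilon\log(1/\varepsilon)$, and let $h$ be the binary entropy function. If $\pi_d>0$, let $f_d$ be the law of $Y$ given $(Z,D)=(1-d,d)$, and let $a_d$ be its mean. Otherwise put $a_d=0$. Implicit constants depend only on $P$ and $\mathcal Y$. Since $\Theta^{\mathrm b}\subseteq\Theta$, it suffices to prove the upper bound for $\Theta$ and the lower bound for $\Theta^{\mathrm b}$.

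**Upper bound.** Consider a structure far enough along a defining sequence that $\theta\le\varepsilon+\varepsilon^2$ and $\|P_{\bar\Pi}-P\|_{\mathrm{TV}}\le\varepsilon$. Let $q_{iz}:=\Pr[D_i=1\mid Z_i=z]$.

With $u=q(1-q)$, we have $h(q)\le u\log(1/u)+4u$. Indeed, by symmetry take $q\le1/2$, and note that
$$h(q)\le q\log(1/q)+q\le u\log(1/u)+2q.$$
The average of $q_{iZ_i}(1-q_{iZ_i})$ over $i$ and $Z_i$ is $\theta/2$. Proposition 3.1 and Jensen's inequality therefore give
$$\frac1n\sum_iI(Z_i;Y_i\mid D_i)\le\frac1n\sum_iH(D_i\mid Z_i)\le\frac\ell2+O(\varepsilon).\tag{A.4}$$

Give unit $i$ the *nominal type* $(\mathbf 1\{q_{i0}>1/2\},\mathbf 1\{q_{i1}>1/2\})$. Its realized type $T_i$ differs from this with probability at most
$$\sum_z\min\{q_{iz},1-q_{iz}\}\le\vartheta(\Pi_i)/\underline p.\tag{A.5}$$
Let $\mathcal N_d$ be the set of nominal $d$-takers, and let $\mathcal N=\mathcal N_0\cup\mathcal N_1$. Since $T_i$ is independent of $Z_i$,
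$$I(Z_i;D_i)\le I(Z_i;D_i\mid T_i)\le\Pr[T_i=(0,1)].$$
Also, $I(Z_i;Y_i)\le I(Z_i;D_i)+I(Z_i;Y_i\mid D_i)$. Thus (A.4) and (A.5) yield
$$\frac1n\sum_{i\in\mathcal N}I(Z_i;Y_i)\le\frac\ell2+O(\varepsilon).\tag{A.6}$$

Next, $\omega^2=\sum_d\mathbb E_P[(Y-a_d)^2\mathbf 1\{D=d\}\mid Z=1-d]$. Given $Z_i=1-d$, the event $D_i=d$ says that $i$ is a $d$-taker. By (A.5), replacing its indicator with $\mathbf 1\{i\in\mathcal N_d\}$ costs $O(\varepsilon)$ on average. By (A.6) and Pinsker's inequality, then dropping the conditioning on $Z_i$ costs $O(\sqrt\ell)$. Therefore
$$\frac1n\sum_d\sum_{i\in\mathcal N_d}\mathbb E(Y_i-a_d)^2=\omega^2+O(\sqrt\ell).\tag{A.7}$$

Let $\Delta_i:=\mathbb E_{\Pi_i}[Y^1-Y^0]$ and $\psi(t):=\log\mathbb Ee^{t(Z-p)}=\rho t^2/2+O(|t|^3)$. Apply the inequality $\mathrm{KL}(\mu\|\nu)\ge\mathbb E_\mu f-\log\mathbb E_\nu e^f$ to the conditional law of $Z_i$ given $Y_i$, with $f(z)=\lambda(z-p)(Y_i-a_d)$. Averaging over $Y_i$ gives
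$$I(Z_i;Y_i)\ge\lambda\rho\Delta_i-\mathbb E\,\psi(\lambda(Y_i-a_d)).$$
Write $\bar\Delta:=n^{-1}\sum_{i\in\mathcal N}\Delta_i$. Summing over $\mathcal N$ and using (A.6) and (A.7), we obtain
$$\lambda\rho\bar\Delta\le\frac\ell2+\frac{\lambda^2\rho\omega^2}{2}+O(\varepsilon+\lambda^2\sqrt\ell+|\lambda|^3).$$
Taking $\lambda=\pm\sqrt{\ell/(\rho\omega^2)}$ shows that $|\bar\Delta|\le(1+o(1))\,\omega\sqrt{\ell/\rho}$. Finally, by (A.5),
$$c\,(W-\tau(\bar\Pi))=\mathbb E_{\bar\Pi}[(Y^1-Y^0)\mathbf 1\{D^0=D^1\}]+O(\varepsilon)=\bar\Delta+O(\varepsilon).$$

**Lower bound.** For small $|\lambda|$, define $Q_\lambda$ as follows. The type shares are $(\pi_0,c,\pi_1)$, and $Y^0,Y^1$ are independent given the type. A $d$-taker has $Y^{1-d}\sim f_d$ and
$$Y^d\sim f_d^\lambda(y):=f_d(y)\{1+(2d-1)\lambda(y-a_d)\}.$$
A complier has
$$Y^d\sim g_d^\lambda(y):=\{P[Y=y,D=d\mid Z=d]-\pi_df_d^\lambda(y)\}/c.$$
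Terms with $\pi_d=0$ are omitted. By Assumption 3.1, these mass functions are bounded away from zero for small $|\lambda|$. Thus $Q_\lambda$ is a regular element of $\mathcal Q_P$, and
$$c\,(W-\tau(Q_\lambda))=\lambda\omega^2.\tag{A.8}$$

Introduce a label $X$. With probability $1-\eta$ it equals $T$, and otherwise it is an independent copy of $T$. Decompose $Q_\lambda$ into its conditional laws given $X$. We check the two conditions of Lemma B.3 for this decomposition.

Given $X=x=(x_0,x_1)$, the probability that $D^z\ne x_z$ is $\eta\gamma_{xz}$, where $\gamma_{xz}:=Q_\lambda[D^z\ne x_z]$. The constant $\bar\gamma:=\mathbb E\gamma_{XZ}$ does not depend on $\lambda$, and it is positive because $0<c<1$. Take $\eta=\varepsilon/(2\bar\gamma)$. The average of $\vartheta$ over the components is then strictly below $2\eta\bar\gamma=\varepsilon$. Moreover,
$$H(D\mid Z,X)=\mathbb E\,h(\eta\gamma_{XZ})\ge\eta\bar\gamma\log(1/\eta)=\ell/2+O(\varepsilon).$$

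Since $D$ is a function of $(Z,T)$, and $Y$ is independent of $X$ given $(Z,T)$, any conditional law $J$ satisfies
$$I(Z;Y\mid D,X)\le I(Z,T;Y\mid D,X)\le\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid Z,T)\,\|\,J(\cdot\mid D,X)\big).$$
Choose $J(\cdot\mid d,x)=g_d^\lambda$ if $x$ is the complier type, and $J(\cdot\mid d,x)=\mathrm{Law}(Y\mid T=x)$ otherwise. The right-hand side has three parts.

- The event $T\ne X$ contributes $O(\eta)$.
- The event $T=X=(0,1)$ contributes zero.
- The event $T=X=(d,d)$ contributes at most $\pi_dI(Z;Y\mid T=(d,d))$. By Taylor expansion, this equals $\pi_d\rho\lambda^2\mathrm{Var}_{f_d}(Y)/2+O(|\lambda|^3)$.

The average of $\Gamma$ over the components is therefore at least
$$\ell/2-\rho\omega^2\lambda^2/2-O(\varepsilon+|\lambda|^3).$$
For fixed $\zeta\in(0,1)$ and $\lambda=\pm\zeta\sqrt{\ell/(\rho\omega^2)}$, this is positive for all small $\varepsilon$. Lemma B.3 gives $\tau(Q_\lambda)\in\Theta^{\mathrm b}(P,\varepsilon)$. Use (A.8) and let $\zeta\uparrow1$. ∎

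### A.6 Proof of Theorem 4.1

Fix $\mathbf d\in\{0,1\}^n$. The nonrandom values $(d_i,Y_i(\mathbf d))$ divide the units into at most $2|\mathcal Y|$ cells. Let $n_v$ be the size of cell $v$, and $\hat p_v$ its invited fraction. Let $\hat I_{\mathbf d}$ be the empirical mutual information between the IV and the cell. With $\hat p$ the overall invited fraction,
$$\sum_vn_v\mathrm{KL}(\hat p_v\|p)=n\hat I_{\mathbf d}+n\,\mathrm{KL}(\hat p\|p)\ge n\hat I_{\mathbf d}.$$
Each possible vector $(\hat p_v)_v$ has probability at most $\exp\{-\sum_vn_v\mathrm{KL}(\hat p_v\|p)\}$. Hence $\Pr[\hat I_{\mathbf d}\ge u]\le(n+1)^{2|\mathcal Y|}e^{-nu}$.

Let $\bar d$ be the mean of the entries of $\mathbf d$. Under exclusion, $\widehat\Gamma\le-t$ implies $\hat I_{\mathbf d}\ge h(\bar d)+t$ for $\mathbf d=\mathbf D$. Since $\sum_{\mathbf d}e^{-nh(\bar d)}\le n+1$, a union bound gives
$$\Pr[\widehat\Gamma\le-t]\le(n+1)^{2|\mathcal Y|+1}e^{-nt}.$$
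Choose $t$ so that the right-hand side equals $\alpha$. ∎

### A.7 Proof of Theorem 4.2

Since $c\ge0$, the set $\mathcal Q_P$ is nonempty. Fix $Q\in\mathcal Q_P$, take $\delta=\Gamma(P)$ in Theorem 3.1, and let $L=\lceil2\kappa^{-1}\log n\rceil$. For large $n$, cut the ring into arcs with lengths in $[L,2L)$. Draw independent structures on the arcs, with all target laws equal to $Q$.

The resulting structure belongs to $\mathcal S_n$ for a suitable $C$. The unconditional law of its data is within $ne^{-\kappa L}\le1/n$ of $P^{\otimes n}$ in total variation. Averaging the level constraint over the structure proves (i).

The pooled law is a weighted average of independent terms, with weights at most $2L/n$, and its mean tends to $Q$. Hence $\tau(\bar\Pi_n)\to\tau(Q)$ in probability when $c>0$. Choose $Q$ with $\tau(Q)=\overline\tau$. By coverage and the total variation bound, under $P^{\otimes n}$ the interval contains a point above $\overline\tau-\gamma$ with probability at least $1-\alpha-o(1)$. The same argument applies at $\underline\tau$. A union bound proves (ii). ∎

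## Appendix B: Lemmas

The first lemma is a finite version of the Poisson matching lemma of Li and Anantharam (2021).

**Lemma B.1.** Attach IID standard exponential variables $E(x)$ to the points of a finite set. For a law $\mu$ on this set, let $X(\mu)$ minimize $E(x)/\mu(x)$. Then $X(\mu)\sim\mu$. Moreover, for any law $\nu$ and any $x$ with $\mu(x)>0$,
$$\Pr[X(\mu)=x,\ X(\nu)\ne x]\le\mu(x)\min\{1,\mu(x)/\nu(x)\}.$$

*Proof.* If $\mu(x)$ and $\nu(x)$ are positive, conditioning on $E(x)$ gives
$$\Pr[X(\mu)=X(\nu)=x]=\Big[\sum_{x'}\max\Big\{\frac{\mu(x')}{\mu(x)},\frac{\nu(x')}{\nu(x)}\Big\}\Big]^{-1}\ge\frac{\mu(x)\nu(x)}{\mu(x)+\nu(x)}.$$
The equality with $\nu=\mu$ proves the first claim. Subtracting the lower bound from $\mu(x)$ proves the second. The case $\nu(x)=0$ is trivial. ∎

**Lemma B.2.** Let $Q\in\mathcal Q$, $P=P_Q$ and $r\ge1$. There are laws $\mu_w$, for $0\le w\le r-1$, and $\nu_{s,d}$, for $0\le s\le r$ and $d\in\{0,1\}$, on paths $g=(g_0,\dots,g_r)\in\mathcal V^{r+1}$ with the following properties.

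(i) Under $\mu_w$, the pair $(g_w,g_{w+1})$ has law $Q$.

(ii) If $\mu_w(g)>0$, $z\in\{0,1\}$ and $g_{w+z}=(d,y)$, then
$$\frac{\mu_w(g)}{\nu_{w+z,d}(g)}=\frac{P(d,y\mid Z=z)}{P(y\mid D=d)}.$$

*Proof.* Choose stochastic matrices $F$ and $B$ on $\mathcal V$ such that
$$Q(v,v')=P(v\mid Z=0)F(v,v')=P(v'\mid Z=1)B(v',v).$$
These are the two conditional laws of $Q$, completed arbitrarily on null rows. Put
$$K_s(g):=\prod_{t=s}^{r-1}F(g_t,g_{t+1})\prod_{t=1}^{s}B(g_t,g_{t-1}).$$
For each fixed $g_s$, this is a probability mass function in the other coordinates. Define
$$\mu_w(g):=P(g_w\mid Z=0)K_w(g),\qquad \nu_{s,d}(g):=P(g_s\mid D=d)K_s(g).$$
If $P[D=d]=0$, choose $\nu_{s,d}$ arbitrarily.

Property (i) is immediate. The two factorizations of $Q(g_w,g_{w+1})$ show that also $\mu_w(g)=P(g_{w+1}\mid Z=1)K_{w+1}(g)$. Thus, for both values of $z$,
$$\mu_w(g)=P(g_{w+z}\mid Z=z)K_{w+z}(g).$$
Dividing by $\nu_{w+z,d}(g)$ proves (ii). ∎

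**Lemma B.3.** Let $Q=\sum_jb_jQ^{(j)}$ be regular, where the sum is a finite convex combination of elements of $\mathcal Q$ with positive weights. Suppose that
$$\sum_jb_j\Gamma(Q^{(j)})>0\qquad\text{and}\qquad\sum_jb_j\vartheta(Q^{(j)})<\varepsilon.$$
Then there is a sequence of admissible structures with $n\to\infty$, bounded range, $\bar\Pi_n\to Q$ and $\limsup\theta_n\le\varepsilon$.

*Proof.* Let $\mathcal F$ be the simplex of laws in $\mathcal Q$ that charge only the types charged by $Q$. By regularity, $Q$ is in its relative interior. Let $\mathcal A$ be the set of laws in $\mathcal F$ that equal $\mathbb E\bar\Pi$ for some random admissible structure with $\mathbb E\theta\le\varepsilon$. Two such structures can be brought to a common size by taking disjoint copies, and then mixed. So $\mathcal A$ is convex.

Fix a sufficiently small $t>0$. For every $Q'\in\mathcal F$, the decomposition $\sum_j(1-t)b_jQ^{(j)}+tQ'$ still satisfies both strict inequalities. Apply Theorem 3.1 with $L\to\infty$, assigning the components as target laws in proportions that tend to their weights. Each $\mathbb E\Pi_i$ lies in $\mathcal F$ and is within $e^{-\kappa L}$ of its target. By concavity and continuity of $\vartheta$, eventually
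$$\mathbb E\theta\le L^{-1}\sum_i\vartheta(\mathbb E\Pi_i)<\varepsilon.$$
Hence the closure of $\mathcal A$ contains $(1-t)Q+t\mathcal F$, which is a neighborhood of $Q$ in $\mathcal F$. A finite-dimensional convex set contains the relative interior of its closure, so $Q\in\mathcal A$.

The corresponding random structure has a fixed size $L$ and finitely many realizations. Tile the ring with these realizations, in proportions that tend to their probabilities. Make the fewer than $L$ remaining units never takers with constant outcomes. This sequence has range at most $L$ and the required limits. ∎
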